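# High-Dimensional Time Series Classification by Trend: the Exact Threshold under Geometrically Mixing Errors of Unknown Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A panel of $p$ time series of length $T$ is to be divided into those with constant, linear and nonlinear trend. The trends are bounded and lie in Sobolev balls of integer order at least two. The errors are stationary and geometrically strongly mixing, and $\log\log T\ll\log p\ll T/(\log T)^{10}$. To every such error law $P$ we attach an information number $I(P)$, with no moment, density or Markov assumption. To every $J>0$ we attach an explicit separation between the classes. If $J<I(P)$, a procedure that does not know the error laws recovers the whole partition at this separation, uniformly over a weak neighbourhood of $P$. If $J>I(P)$ and the permitted number of non-constant trends diverges, every neighbourhood of $P$ contains a law under which no procedure does so.

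## Introduction

Methods for clustering time series usually treat stationary and trending series differently. A large panel should therefore first be sorted according to whether each trend is absent, linear or nonlinear. Three questions arise: how many series can be sorted without a mistake, how weak the trends may be, and which feature of the errors decides this.

Feo (2021) gave a two-stage procedure that is consistent for $p=o(T^{1/2}/\log T)$. His proof concerns independent series whose errors are geometrically mixing, with more than four moments and known long-run variance. The number of nonlinear trends is bounded, and the second stage only returns a set containing them.

The present paper keeps geometric mixing and removes the other restrictions just listed. For bounded trends with at least two square-integrable derivatives, the partition is recovered exactly up to $\log p=o(T/\log^{10}T)$. When also $\log p\gg\log\log T$, the smallest separation that permits this is found with its constant. The constant depends on the errors through one number $I(P)$, which can exceed the reciprocal of the long-run variance. It is optimal, in the local minimax sense, at every geometrically mixing stationary law for which it is finite.

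Section 1 reviews earlier work and describes the procedure. Section 2 states the results. The proofs are in the Appendices.

## 1 The proposal

### 1.1 Recent works on trends and on exact selection

The procedure of Feo (2021) is applied to financial data by Feo et al. (2022). Chen and Wu (2019) test whether all trends in a panel have a given parametric form, which does not label the individual series. Zhang (2013) clusters by parallelism with polynomially many series. Bai et al. (2024) recover jumps and groups of trends under nonstationary errors with exponential moments.

The closest sharp results concern Gaussian white noise of known level. Ingster and Stepanova (2014) find the exact boundary for selecting the nonzero functions among $p$ periodic Sobolev functions. In the present notation they assume $\log p=o(T^{1/(2s+1)})$, where $s$ is the smoothness. Butucea and Stepanova (2017) and Stepanova and Turcicova (2023) extend this theory within the Gaussian model. Kotekal and Gao (2023) and Kim (2026) obtain rates in related Gaussian testing problems.

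For independent symmetric errors, Rohde (2008) proves a sup-norm testing bound involving the Fisher information. Stone (1975) and Kreiss (1987) attain the Fisher information adaptively in location and ARMA models. Zschetzsche et al. (2026) train a nonlinear transformation to detect weak parametric signals in non-Gaussian noise.

#### 1.1.1 Common considerations

The sharp bounds above start from a regular likelihood, which a mixing process need not have. The main new point here is that a single functional gives matching upper and lower bounds without one.

Several ingredients are borrowed:

- The functional extends Huber's (1981) variational definition of Fisher information.
- The weights $1-(j/k)^{2s}$ and the random alternatives come from minimax testing (Ermakov, 1990; Ingster and Suslina, 2003).
- Quadratic statistics without diagonal are used by Ingster and Sapatinas (2009).
- Rounding a preliminary estimator is Le Cam's device.
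- Lemma 1 combines the recursive removal of blocks of Merlevède et al. (2009) with averaging over covers, as in Janson (2004).
- The use of an intermediate measure in a lower bound is classical (Blahut, 1974).

### 1.2 Information and separation

The observations are
$$Y_{it}=m_i(t/T)+\varepsilon_{it},\qquad i=1,\dots,p,\quad t=1,\dots,T .$$
Let $\mathcal C_1,\mathcal C_2,\mathcal C_3$ be the sets of indices whose trend is constant, affine but not constant, and not affine. Put $L=\log p$ and $Q=T/L$.

For an integer $M\ge2$, let $\mathcal P_M$ be the set of laws of strictly stationary real sequences whose strong mixing coefficients and marginal satisfy
$$\alpha(j)\le Me^{-j/M},\qquad \Pr(|\varepsilon_0|<M)>1/2 .$$
Every geometrically mixing stationary law belongs to some $\mathcal P_M$. Neighbourhoods refer to weak convergence of the finite-dimensional distributions.

Let $\mathcal S_M$ consist of the $C^2$ functions $\psi$ of $d\le M$ variables that vanish outside $[-M,M]^d$ and are bounded by $M$ together with their partial derivatives of order at most two. Write $\partial\psi=\sum_j\partial_j\psi$. Let $\sigma_P^2(\psi)$ be the long-run variance of $\psi(\varepsilon_t,\dots,\varepsilon_{t+d-1})$. The *information* of $P$ is
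$$I(P)=\lim_{M\to\infty}I_M(P)\le\infty,\qquad I_M(P)=\sup_{\psi\in\mathcal S_M}\frac{(\mathbb E_P\,\partial\psi)^2}{\sigma_P^2(\psi)+1/M}. \tag{1.1}$$

For an integer $s\ge2$, $\vartheta\in[0,1]$ and $E>0$, set
$$\Psi_\lambda(g)=\int_0^g\frac{y\,dy}{(1-y)(1-\lambda y)}=\frac{\lambda^{-1}\log(1-\lambda g)-\log(1-g)}{1-\lambda},$$
$$F(k,\gamma,\lambda)=\frac{E}{k^{2s}}+\frac1\gamma\left\{\frac{2L}{1-\lambda}+\frac{2\vartheta L}{\lambda}+k\int_0^1\Psi_\lambda\big(\gamma(1-z^{2s})\big)\,dz\right\}. \tag{1.2}$$
The *threshold* $\tau_{s,\vartheta}(E,L)$ is the infimum of $F$ over $k>0$, $0<\gamma\le1$ and $0\le\lambda<1$. At $\lambda=0$, the ratio $\vartheta/\lambda$ is $0$ if $\vartheta=0$ and $\infty$ otherwise.

Let $\rho(m)$ be the $L^2[0,1]$ distance from $m$ to the affine functions. Given exponents $\vartheta_2,\vartheta_3\in[0,1]$, a trend $m$ with $\|m^{(s)}\|_2\le R$ is called *$J$-separated* in each of the following cases:

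- $m$ is constant;
- $m$ is affine and its slope $\beta$ satisfies $TJ\beta^2/12\ge2(1+\sqrt{\vartheta_2})^2L$;
- $TJ\rho(m)^2\ge\tau_{s,\vartheta_3}(TJR^2\pi^{-2s},L)$.

A larger $J$ admits weaker trends.

### 1.3 The proposed procedure

Each series is treated separately, so the index $i$ is dropped. There is one integer parameter $K$.

**Cells.** Let $N=\lfloor Q^{1/3}\rfloor$, $n=\lfloor T/N\rfloor$ and $n'=n-\lceil LQ^{1/3}\rceil$. For $j=1,\dots,N$, the $j$th cell is $\mathcal B_j=\{(j-1)n+1,\dots,(j-1)n+n'\}$.

**Slope.** Put $x_t=t/T-(T+1)/(2T)$ and $Y_t(b)=Y_t-bx_t$. Minimize $|\sum_tx_t\arctan Y_t(b)|$ over $b\in[-K,K]$. Round the minimizer towards zero to a point $\hat b$ of $Q^{-1/2}\mathbb Z$.

**Coarse alarm.** There is an *alarm at $b$* if the $N$ cell averages of $\arctan Y_t(b)$ have range greater than $Q^{-1/5}$.

**Cell statistics.** By the Arzelà–Ascoli theorem, there is a finite set $\mathcal D_K\subset\mathcal S_K$ that approximates every member of $\mathcal S_K$, with its first partial derivatives, uniformly within $1/K$. For $\psi\in\mathcal D_K$ let
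$$Z_t=\psi(Y_t(b),\dots,Y_{t+d-1}(b)),\qquad t\le T-K .$$
Let $\hat\mu$ be the mean of the $Z_t$, rounded to $Q^{-1/2}\mathbb Z$. Let $\hat\sigma^2$ be the positive part of the sum of their sample autocovariances at lags $|j|\le2K$, and put $\hat v=(\lceil K\hat\sigma^2\rceil+1)/K$. Define $X=X(\psi,b)\in\mathbb R^N$ by
$$X_j=(n'\hat v)^{-1/2}\sum_{t\in\mathcal B_j}(Z_t-\hat\mu).$$

**Weights.** Let $w$ be the unit vector proportional to $(j-(N+1)/2)_{j\le N}$. Let $\Pi$ be the projection onto the orthogonal complement of the affine sequences. Let $\nabla_s$ be the $(N-s)\times N$ matrix of $s$th differences, and $\Omega=\nabla_s^\top\nabla_s$. With the positive part taken spectrally, put
$$G=\gamma\Big(\Pi-\Big(\frac N{\pi k}\Big)^{2s}\Omega\Big)_+,\quad W=(1-\lambda)G(\mathrm{Id}-\lambda G)^{-1},\quad A=W-\operatorname{diag}W .$$
Here $s\in\{2,\dots,K\}$ and $\lambda\in\{1/K,\dots,1-1/K\}$, while $k\in[1,Q^{0.3}]$ and $\gamma\in[1/T,1)$ run over integer powers of $1+1/K$. This gives $O(\log^2T)$ matrices $A$.

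> **Algorithm.** For each series:
>
> 1. Assign it to $\hat{\mathcal C}_3$ if there is an alarm at $\hat b$, or if for some $\psi$ and $A$ the vector $X=X(\psi,\hat b)$ satisfies
> $$X^\top AX+\log\det(\mathrm{Id}-A)>2(1+1/K)L .$$
> 2. Otherwise assign it to $\hat{\mathcal C}_2$ if there is an alarm at $0$, or if for some $\psi$
> $$(w^\top X(\psi,0))^2>2(1+1/K)L .$$
> 3. Otherwise assign it to $\hat{\mathcal C}_1$.

Stage 1 or Stage 2 is said to *reject* when the condition in the corresponding line holds.

## 2 Theoretical results

### 2.1 Assumptions

**(A1)** The law $P_i$ of $(\varepsilon_{it})_t$ belongs to $\mathcal P_M$. The dependence between series is arbitrary.

**(A2)** $m_i$ is in the Sobolev space of integer order $s_i\in[2,M]$, with $\|m_i\|_\infty\le M$ and $\|m_i^{(s_i)}\|_2\le R_i$, where $R_i\in[1/M,M]$.

**(A3)** $\log\log T=o(L)$ and $L=o(T/\log^{10}T)$.

**(A4)** For $j=2,3$, $|\mathcal C_j|\le p_j$, where $1\le p_j\le p$ and $\log p_j/L\to\vartheta_j$.

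**(A5)** $m_i$ is $J_i$-separated, where $1/M\le J_i\le(1-1/M)I_M(P_i)$.

The choice $p_2=p_3=p$ imposes no sparsity. The procedure uses none of $P_i,s_i,R_i,J_i,p_2,p_3$.

### 2.2 The information, the threshold and the cell statistics

**Proposition 1.** *Let $P\in\mathcal P_M$.*

*(i) Each $I_{M'}$ is lower semicontinuous on $\mathcal P_M$, and $\inf_{\mathcal P_M}I_{M'}>0$ for large $M'$.*

*(ii) If $I(P)<\infty$, then $(\mathbb E\,\partial\psi)^2\le I(P)\sigma_P^2(\psi)$ for every bounded $C^2$ function $\psi$ with bounded derivatives.*

*(iii) If $\varepsilon_t$ has a moment of order above two and long-run variance $c(\varepsilon)$, then $I(P)\ge1/c(\varepsilon)$. Equality holds for Gaussian $P$.*

*(iv) If $P$ is a causal autoregression with coefficients $\phi_1,\dots,\phi_d$ and i.i.d. innovations of Fisher information $I_z$, then $I(P)\ge(1-\sum\phi_j)^2I_z$.*

For example, Student innovations with three degrees of freedom give $I(P)\ge2/c(\varepsilon)$.

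**Proposition 2.** *Write $\tau=\tau_{s,\vartheta}$.*

*(i) For $c\ge1$, $\ \tau(E,L)\le\tau(cE,L)\le c^{1/(2s+1)}\tau(E,L)$ and $\tau(cE,cL)\le c\,\tau(E,L)$.*

*(ii) $0\le\tau(E,L)-2(1+\sqrt\vartheta)^2L\le C_sE^{1/(2s+1)}$.*

*(iii) If $E/L^{2s+1}\to\infty$, then, with $c_s=8s^2/\{(2s+1)(4s+1)\}$,*
$$\tau(E,L)\sim\Big(1+\frac1{4s}\Big)(4sE)^{1/(4s+1)}\big\{4c_s(1+\sqrt\vartheta)^2L\big\}^{2s/(4s+1)} .$$

Part (iii) is the range of Ingster and Stepanova (2014). By part (ii), when $\log p\gg T^{1/(2s+1)}$ an unknown nonlinear shape costs no more than a straight line.

The next result bounds the cell statistics by Gaussian ones, with no loss in the exponent.

**Proposition 3.** *Assume (A1)–(A3) and fix $K\ge K_0(M)$, a series, $\psi\in\mathcal D_K$ and a non-random $b\in[-K,K]$. Let $f$ be the trend of $Y_t(b)$, $\bar f=\int f$ and $f^\circ=f-\bar f$. Suppose that $\operatorname{osc}f=\max f-\min f\le Q^{-1/6}$. Let $D$ be the mean of $\partial\psi$ and $\sigma^2$ the long-run variance of $\psi$, both evaluated on the sequence $\bar f+\varepsilon_t$.*

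*Outside an event of probability $O(p^{-3})$, $(\hat\mu,\hat v)$ lies in a non-random set of $O(1)$ pairs $(\mu,v)$ with $\sigma^2+1/(2K)\le v\le\sigma^2+3/K$. For each pair, the vector $X$ computed with $(\mu,v)$ has the following properties.*

*(i) Its mean is $\theta=\theta^\circ+e+{}$a constant vector, where $\theta^\circ$ is $D\sqrt{n'/v}$ times the vector of cell averages of $f^\circ$, and*
$$\|\theta\|^2+\|\theta^\circ\|^2=O(T\|f^\circ\|_2^2+L),\qquad\|e\|^2=o(T\|f^\circ\|_2^2+L).$$

*(ii) Let $V$ be a polynomial of degree at most two that is affine in each variable and has coefficients bounded by $T$. For $\zeta\sim N(0,\mathrm{Id})$ and all real $t$,*
$$\Pr(V(X)\ge t)\le6e^{-t}\,\mathbb E\,e^{V(\theta+\zeta)}+O(p^{-3}).$$

### 2.3 Error probabilities of the two stages

**Theorem 1.** *Assume (A1)–(A3) and fix $K\ge K_0(M)$. There is $c>0$ such that the following hold for every series and all large $T$.*

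*(i) Stage 1 rejects an affine trend with probability at most $p^{-1-c}$. The same bound holds for Stage 2 and a constant trend.*

*(ii) Under (A5), Stage 1 fails to reject a nonlinear trend with probability at most $p^{-\vartheta_3-c}$. Stage 2 fails to reject a non-constant affine trend with probability at most $p^{-\vartheta_2-c}$.*

### 2.4 Exact classification and optimality in high dimensionality

**Theorem 2.** *For each fixed $K\ge K_0(M)$, uniformly over the panels satisfying (A1)–(A5),*
$$\Pr\big(\hat{\mathcal C}_1=\mathcal C_1,\ \hat{\mathcal C}_2=\mathcal C_2,\ \hat{\mathcal C}_3=\mathcal C_3\big)\to1. \tag{2.1}$$
*In particular, let $P\in\mathcal P_M$ and $0<J<I(P)$. There is a neighbourhood $\mathcal U$ of $P$ in $\mathcal P_M$ such that, for every sufficiently large $K$, (2.1) holds under (A2)–(A4) whenever all $P_i\in\mathcal U$ and all trends are $J$-separated. For some $J=J(M)>0$ one may take $\mathcal U=\mathcal P_M$.*

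**Theorem 3.** *Let $P\in\mathcal P_M$ and $J>I(P)$. Every neighbourhood of $P$ in $\mathcal P_M$ contains a law $P'$ with the following property.*

*Assume (A3), and let the series be independent with error law $P'$. Fix $(s,R)$ as in (A2) and $j\in\{2,3\}$, and let $p_j\to\infty$ be as in (A4). Then every classifier, even one that knows $P',s,R$ and $p_j$, satisfies*
$$\inf\Pr(\text{all series are classified correctly})\to0 .$$
*The infimum is over $J$-separated trends obeying (A2) with $(s_i,R_i)=(s,R)$, of which at most $p_j$ are of type $\mathcal C_j$ and the others are zero.*

**Remark 1.** The separations tend to zero by Proposition 2(ii). Trends at a fixed distance from the simpler classes, as in Feo (2021), are therefore covered. If $p$ is too small for (A3), the procedure can be run with $L=(\log\log T)^2$. Theorem 1 then holds with $e^L$ in place of $p$, so consistency remains, but optimality is not claimed.

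**Remark 2.** Theorem 3 cannot hold in general with $P'=P$. Let $\varepsilon_t$ repeat its previous value with probability $1/2$ and otherwise be a fresh $N(0,1)$ variable. Gaussian integration by parts in the fresh values and the Cauchy–Schwarz inequality give $I(P)\le1$. Yet the ties $Y_{t+1}=Y_t$ distinguish a constant trend from every nonzero slope. An arbitrarily small perturbation of $P$ destroys these ties.

## Conclusions

Under geometric mixing and (A2)–(A4), exact classification near an error law $P$ is possible for $J<I(P)$. It is impossible for $J>I(P)$ when the permitted number of non-constant trends diverges. This answers, with a different procedure, three questions left by Feo (2021): a larger dimension, selection in place of screening, and unknown long-run variances.

The results are asymptotic. The set $\mathcal D_K$ grows very quickly with $K$, and no claim is made about finite-sample performance.

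## Appendices

Two covariance inequalities are used (Doukhan, 1994, Section 1.2.2). If $U,V$ are measurable for $\sigma$-fields with mixing coefficient $\alpha$, and $r>2$, then
$$|\mathrm{Cov}(U,V)|\le4\alpha\|U\|_\infty\|V\|_\infty,\qquad|\mathrm{Cov}(U,V)|\le8\alpha^{1-2/r}\|U\|_r\|V\|_r. \tag{A.1}$$
Until the proof of Theorem 3, constants $C,c$ may depend on $M$ and $K$, constants $C_M$ depend only on $M$, and all estimates are uniform. An event is *negligible* if its probability is $O(p^{-3})$.

### Two lemmas

**Lemma 1.** *Let $\xi_1,\dots,\xi_T$ be centred and bounded by $B$, with mixing coefficients at most $Be^{-j/B}$. Suppose that the sum $S_{\mathcal I}$ over any interval $\mathcal I$ has variance at most $v|\mathcal I|+B$, where $v\le B$. Then for $|a|\le a_T=(\log T)^{-5/2}$ and large $T$,*
$$\log\mathbb E\,e^{aS_{\mathcal I}}\le\tfrac12a^2\{(v+o(1))|\mathcal I|+2B\}+T^{-2},$$
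*where $o(1)$ depends only on $B$.*

*Proof.* Put $r=\lceil(\log T)^{6/5}\rceil$, $n_0=2r^2$ and $\kappa=1-1/r$. Define $v_0=ve^{2a_TBn_0}$ and $v_{i+1}=\kappa^{-2}(v_i+6B/n_0)$. We show by induction that, for $|\mathcal I|\le2^in_0$ and $|a|\le2\kappa^ia_T$,
$$\log\mathbb E\,e^{aS_{\mathcal I}}\le\tfrac12a^2(v_i|\mathcal I|+2B)+i|\mathcal I|T^{-4}.$$
For $|\mathcal I|\le n_0$ this follows from Taylor's formula, because $a_Tn_0\to0$.

Let $n_0<l=|\mathcal I|\le2^{i+1}n_0$ and $|a|\le2\kappa^{i+1}a_T$. Cut $\mathcal I$ into $2r$ consecutive pieces whose lengths differ by at most one. For $j\le r$, delete pieces $j$ and $j+r$ and call the remainder $\mathcal I_j$. It consists of at most three intervals, each of length at most $l/2$, at distance at least $l/(4r)$ from one another.

The sum $S_{\mathcal I}$ is the average of the $\kappa^{-1}S_{\mathcal I_j}$. By convexity,
$$\mathbb E\,e^{aS_{\mathcal I}}\le\max_j\mathbb E\,e^{aS_{\mathcal I_j}/\kappa}.$$
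By (A.1), factorizing the last expectation over the intervals causes an error of at most
$$8B\exp\{-l/(4rB)+2a_TBl\}\le T^{-4},$$
since $a_Tr\to0$ and $l/r\gg\log T$. Each factor is at least one, so the logarithm increases by at most $T^{-4}$. Apply the induction hypothesis to the factors and use $6B\le6Bl/n_0$. This completes the induction.

Finally take $i=\lceil\log_2T\rceil$, for which $\kappa^i\to1$ and $v_i=v+o(1)$. ∎

By (A.1), the variance condition always holds with $v=B$ after enlarging $B$. Hence
$$\Pr(|S_{\mathcal I}|>x|\mathcal I|)\le4e^{-c|\mathcal I|x^2},\qquad0<x\le a_T. \tag{A.2}$$
Note that $Q^{-1/4}=o(a_T)$ by (A3).

For the second lemma, define the following functions of $z\in[0,1]$:
$$g=\gamma(1-z^{2s}),\qquad u=\frac g{(1-g)(1-\lambda g)},\qquad u^*=\frac{(1-\lambda)g}{1-g},$$
$$\Lambda_0=u^*-\log(1+u^*),\qquad\Lambda_1=\lambda gu-\frac{\lambda g}{1-g}-\log(1-\lambda g).$$

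**Lemma 2.** *The function $F$ has a minimizer with $\gamma<1$ and $\lambda\le1/2$, and $\lambda=0$ if $\vartheta=0$. At this minimizer,*
$$k\!\int\!\Lambda_0=2L,\qquad k\!\int\!\Lambda_1=2\vartheta L,\qquad k^{2s+1}\!\int\!z^{2s}u=E,\qquad k\!\int\!u=\tau. \tag{A.3}$$
*If $E/L^{2s+1}$ is bounded away from zero, then so are $k/L$ and $1-\gamma$, and*
$$L\asymp\gamma^2k,\qquad E\asymp\gamma k^{2s+1},\qquad\tau\asymp\gamma k .$$

*Proof.* The function $F$ increases in $\lambda$ on $[1/2,1)$, and on all of $[0,1)$ if $\vartheta=0$. Since $\Psi_\lambda(g)\ge g^2/2$, its sublevel sets are compact. Also $\partial_\gamma F\to\infty$ as $\gamma\uparrow1$, because $\int z^{-2s}dz=\infty$. This gives the minimizer.

Direct calculation gives
$$\frac{\Lambda_0}{1-\lambda}+\frac{\Lambda_1}\lambda=gu-\Psi_\lambda(g),\qquad\frac{\Lambda_0}{(1-\lambda)^2}-\frac{\Lambda_1}{\lambda^2}=-\partial_\lambda\Psi_\lambda(g).$$
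Put $d_0=k\int\Lambda_0-2L$ and $d_1=k\int\Lambda_1-2\vartheta L$. For $\vartheta>0$, the equations $\partial_\gamma F=\partial_\lambda F=0$ become
$$\frac{d_0}{1-\lambda}+\frac{d_1}\lambda=0,\qquad\frac{d_0}{(1-\lambda)^2}-\frac{d_1}{\lambda^2}=0 .$$
Thus $d_0=d_1=0$. For $\vartheta=\lambda=0$ we have $\Lambda_1=0$ and $\Lambda_0=gu-\Psi_0(g)$, so $\partial_\gamma F=0$ suffices.

Integration by parts gives $\int\Psi_\lambda(g)=2s\gamma\int z^{2s}u$. Hence $\partial_kF=0$ is the third identity in (A.3). Then $\tau=Ek^{-2s}+\gamma^{-1}k\int gu=k\int u$.

Since $1-g\ge\gamma z^{2s}$, we have $z^{2s}u\le2$, and so $E\le2k^{2s+1}$. Under the last hypothesis, $k/L$ is therefore bounded below and $\int\Lambda_0$ is bounded above. But $\int\Lambda_0\to\infty$ as $\gamma\uparrow1$, uniformly in $\lambda\le1/2$. So $1-\gamma$ is bounded below. Then $u\asymp g$ and $\Lambda_0\asymp g^2$, which gives the three orders. ∎

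### Proof of Propositions 1, 2 and 3

*Proof of Proposition 1.* (i) For fixed $\psi$, the mean $\mathbb E\,\partial\psi$ and each autocovariance are continuous in $P$. By (A.1), the autocovariances have a common summable bound. Thus $I_{M'}$ is a supremum of continuous functions.

For the lower bound, take a compactly supported $\psi$ of one variable with $\psi'=1$ on $[-M,M]$ and $\psi'\ge-1/2$ everywhere. Then $\mathbb E\psi'\ge1/4$ and $\sigma_P^2(\psi)\le C_M$.

(ii) Multiply $\psi$ by $\chi(x/r)$, where $\chi$ is a smooth cutoff equal to one near zero. Let $r\to\infty$ and use dominated convergence.

(iii) Apply the same cutoff to $\psi(x)=x$ and use the second inequality in (A.1). For Gaussian $P$, integration by parts gives $\sum_t\mathrm{Cov}(\psi,\varepsilon_t)=c(\varepsilon)\mathbb E\,\partial\psi$. The Cauchy–Schwarz inequality for long-run covariances then gives the reverse bound.

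(iv) Apply (ii) to $\psi=\chi(z_t)$, where $z_t=\varepsilon_t-\sum\phi_j\varepsilon_{t-j}$. Use $I_z=\sup_\chi(\mathbb E\chi')^2/\mathbb E\chi^2$, where $\chi$ ranges over smooth compactly supported functions (Huber, 1981, Section 4.4). ∎

*Proof of Proposition 2.* For the upper bound on $\tau(cE,L)$, replace $k$ by $c^{1/(2s+1)}k$. The other claims in (i) follow by comparing $F$ term by term.

The minimum of $2/(1-\lambda)+2\vartheta/\lambda$ is $2(1+\sqrt\vartheta)^2$, attained at $\lambda=\sqrt\vartheta/(1+\sqrt\vartheta)$. This gives the lower bound in (ii). The upper bound follows with this $\lambda$, $\gamma=1$ and $k=E^{1/(2s+1)}$.

For (iii), $\Psi_\lambda(g)\ge g^2/2$ and $\int(1-z^{2s})^2dz=c_s$ give
$$F\ge Ek^{-2s}+2(1+\sqrt\vartheta)^2L/\gamma+c_sk\gamma/2 .$$
The minimum of the right side over $k,\gamma>0$ is the stated expression. Its minimizing $\gamma$ tends to zero, and $\Psi_\lambda(g)\sim g^2/2$ as $g\to0$, so the bound is asymptotically attained. ∎

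*Proof of Proposition 3.* By (A2), $\|f'\|_\infty\le C$. Taylor's formula gives
$$\mathbb EZ_t=\mathbb E\psi(\bar f+\varepsilon)+Df^\circ(t/T)+O\big(f^\circ(t/T)^2+1/T\big). \tag{A.4}$$
The covariance of $Z_t$ and $Z_{t+j}$ differs from its value for $f^\circ=0$ by at most $C\min(Q^{-1/6},e^{-c|j|})$. Hence a sum over an interval $\mathcal I$ has variance at most $(\sigma^2+o(1))|\mathcal I|+C$.

By (A.2), outside a negligible event, the sample means of $Z_t$ and of $Z_tZ_{t+j}$, $|j|\le2K$, are within $CQ^{-1/2}$ of their expectations. For $K\ge K_0(M)$, the lags beyond $2K$ contribute at most $1/(4K)$ to $\sigma^2$. Thus $|\hat\sigma^2-\sigma^2|\le1/(2K)$. This leaves $O(1)$ pairs $(\mu,v)$, with the stated bounds on $v$ and with
$$|\mu-\mathbb E\psi(\bar f+\varepsilon)|\le C(\|f^\circ\|_2+Q^{-1/2}).$$
Part (i) now follows from (A.4), $\|f^\circ\|_\infty\le Q^{-1/6}$ and $\sum_tf^\circ(t/T)^2\le T\|f^\circ\|_2^2+C$.

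For (ii), let $X_1^*,\dots,X_N^*$ be independent copies of the individual coordinates. Put $\chi(x)=\min\{1,(V(x)-t+1)_+\}$. The coordinates are bounded by $C\sqrt T$, and on this box $\chi$ is $T^3$-Lipschitz in each variable.

Replace $X_j$ by $X_j^*$ for $j=N,\dots,1$. Given $X^*_{>j}$, the change in $\mathbb E\chi$ at step $j$ is, up to sign,
$$\int_{|y|\le C\sqrt T}\mathrm{Cov}\big(\partial_j\chi(X_{<j},y,X^*_{>j}),\ 1\{X_j>y\}\big)\,dy .$$
The data used by different cells are at least $LQ^{1/3}-K\gg L+\log T$ apart. So (A.1) gives
$$\Pr(V(X)\ge t)\le\Pr(V(X^*)\ge t-1)+O(p^{-3}).$$

Put $\xi_j=X_j^*-\theta_j$ and $\bar a=a_T\sqrt{n'v}$, so that $\bar a^2\ge cLQ^{1/6}$. Since $v\ge\sigma^2+1/(2K)$, Lemma 1 gives $\mathbb Ee^{a\xi_j}\le e^{a^2/2+T^{-2}}$ for $|a|\le\bar a$. In particular, the event $\max_j|\xi_j|>\bar a/2$ is negligible. Moreover,
$$\mathbb E\big[e^{a\xi_j}1\{|\xi_j|\le\bar a/2\}\big]\le e^{T^{-2}}\,\mathbb Ee^{a\zeta_j}\qquad\text{for every real }a,$$
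because $|a|\bar a/2\le a^2/2$ when $|a|>\bar a$.

As $V$ is affine in each variable, this inequality can be applied one coordinate at a time. It yields
$$\mathbb E\big[e^{V(X^*)}1\{\max_j|\xi_j|\le\bar a/2\}\big]\le2\,\mathbb Ee^{V(\theta+\zeta)} .$$
Markov's inequality finishes the proof. ∎

### Proof of Theorems 1, 2 and 3

*Proof of Theorem 1.* Write $m=m^\perp+{}$an affine function of slope $\beta$, where $m^\perp$ is orthogonal to the affine functions. Put $\rho=\|m^\perp\|_2$. For large $K$, $|\beta|\le K$.

**Step 1: the slope and the alarm.** Let $\Xi(y)=\mathbb E\arctan(y+\varepsilon_0)$. By (A1), $c\le\Xi'\le1$ on the bounded range needed below. The function $T^{-1}\sum_tx_t\arctan Y_t(b)$ decreases in $b$, and its expectation $\Phi(b)$ has $\Phi'\le-c$ on $[-K,K]$.

Since $\sum x_t=0$, we have $|\Phi(\beta)|\le C(\rho+1/T)$. So the minimizer $b^\dagger$ of $|\Phi|$ on $[-K,K]$ is within $C(\rho+1/T)$ of $\beta$. Apply (A.2) at those of the two points $b^\dagger\pm C_1Q^{-1/2}$ that lie in $[-K,K]$, with $C_1$ large. By monotonicity, outside a negligible event, $\hat b$ lies in a non-random set of $O(1)$ grid points $b$. For each of them,
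$$\|f^\circ\|_2^2=\rho^2+(\beta-b)^2/12\le C(\rho^2+1/Q). \tag{A.5}$$
It suffices to treat each such $b$ as fixed.

By (A.2), outside a negligible event, all cell averages of $\arctan Y_t(b)$ are within $Q^{-1/4}$ of their expectations. The range of these expectations lies between $c\operatorname{osc}f-C/N$ and $\operatorname{osc}f$. Thus there is no alarm if $\operatorname{osc}f=O(Q^{-1/2})$, as holds in part (i). There is an alarm if $\operatorname{osc}f>Q^{-1/6}$. The same statements hold at $b=0$.

We may therefore assume $\operatorname{osc}f\le Q^{-1/6}$ and fix a pair $(\mu,v)$ from Proposition 3.

**Step 2: false rejections.** For a symmetric matrix $A\prec\mathrm{Id}$,
$$\mathbb E\,e^{(\theta+\zeta)^\top A(\theta+\zeta)/2}=\det(\mathrm{Id}-A)^{-1/2}\exp\big\{\tfrac12\theta^\top A(\mathrm{Id}-A)^{-1}\theta\big\}. \tag{A.6}$$
The matrices of the procedure satisfy $A\preceq W\preceq\frac K{K+1}\Pi$. Hence $A(\mathrm{Id}-A)^{-1}\preceq K\Pi$.

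If $m$ is affine, then $\Pi\theta^\circ=0$, and $\|\Pi\theta\|^2=o(L)$ by (A.5). The diagonal of $A$ is zero, so Proposition 3(ii) applies to $V(x)=x^\top Ax/2$. Each statistic of Stage 1 therefore rejects with probability at most $e^{-(1+1/K)L+o(L)}$. There are $O(\log^2T)=e^{o(L)}$ such statistics.

If $m$ is constant and $b=0$, then $w^\top\theta=0$. Take $V(x)=\pm t_0w^\top x$, where $t_0^2=2(1+1/K)L$. This bounds the rejection probability of Stage 2 by $Ce^{-t_0^2/2}$, and proves (i).

**Step 3: an efficient score.** By (A5), some $\psi^*\in\mathcal S_M$ has ratio at least $(1+1/M)J$ in (1.1). In particular, $|\mathbb E\,\partial\psi^*|\ge1/M$. Its translate by $\bar f$ belongs to $\mathcal S_K$ for $K\ge2M+1$.

Take $\psi\in\mathcal D_K$ within $1/K$ of this translate. By (A.1),
$$|D-\mathbb E\,\partial\psi^*|\le M/K,\qquad v\le\sigma_P^2(\psi^*)+C_M/K .$$
For $K\ge K_0(M)$ it follows that
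$$D^2/v\ge J_1:=(1+1/(2M))J. \tag{A.7}$$
Define $\eta>0$ by $1+\eta=(1+1/(2M))^{4/5}$.

For a non-constant affine trend and $b=0$, Proposition 3(i) now gives
$$(w^\top\theta)^2\ge(1-o(1))TJ_1\beta^2/12\ge2(1+\eta)(1+\sqrt{\vartheta_2})^2L .$$
If $1/K\le\eta/2$, then $|w^\top\theta|-t_0\ge a:=\sqrt{2L}(\sqrt{\vartheta_2}+c)$. Take $V(x)=-a\operatorname{sign}(w^\top\theta)w^\top x$ in Proposition 3(ii). Stage 2 then fails with probability at most $6e^{-a^2/2}+O(p^{-3})$, as required.

From now on the trend is nonlinear. Put $\vartheta=\vartheta_3$, $E=TJ_1R^2\pi^{-2s}\asymp T$ and $\tau=\tau_{s,\vartheta}(E,L)$. By Proposition 2,
$$TJ_1\rho^2\ge(1+\eta)\tau,\qquad2L\le\tau=o(T). \tag{A.8}$$
In particular, $\rho^2\ge c/Q$. By (A.5), $\|\theta\|^2+\|\theta^\circ\|^2=O(T\rho^2)$ and $\|e\|^2=o(T\rho^2)$.

**Step 4: choice of the matrix.** Start from the minimizer in Lemma 2 and make three changes.

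- Round $\lambda$ up to a positive multiple of $1/K$.
- Round $\gamma$, which is at least $2L/\tau$, down to its grid.
- Replace $k$ by $\min\{k,(KE/\tau)^{1/(2s)}\}$ and round down to its grid.

Each change increases $F$ by at most $C_M\tau/K$. For the second change this uses that $\Psi_\lambda(g)/g$ is increasing. For large $K$ we obtain a triple of the procedure with
$$F\le(1+\eta/4)\tau,\qquad k\to\infty,\qquad k\le CQ^{1/4}=o(N). \tag{A.9}$$

Adding $s$ rows to $\nabla_s$ gives the circulant difference matrix. The $i$th smallest squared singular value of that matrix is $(2\sin(\pi\lfloor i/2\rfloor/N))^{2s}$. By interlacing, the $j$th smallest eigenvalue of $\Omega$ is at least
$$\big(2\sin\{\pi(j-s-1)/(2N)\}\big)^{2s},\qquad j>s .$$
So $G$ has rank $O(k)$, and its eigenvalues $g_j$ satisfy
$$\sum_j\Psi_\lambda(g_j)\le(1+o(1))\,k\int_0^1\Psi_\lambda(\gamma(1-z^{2s}))\,dz. \tag{A.10}$$

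Next we bound $\Delta=\operatorname{diag}W$. On any $l$ consecutive indices, a vector $x$ is within $Cl^{s-1/2}\|\nabla_sx\|$ of a polynomial of degree below $s$, by the discrete Taylor formula. The squared maximum of such a polynomial is at most $C$ times its mean square. Hence
$$x_j^2\le C\big(\|x\|^2/l+l^{2s-1}\|\nabla_sx\|^2\big).$$
Take $l=\lfloor N/k\rfloor$ and a unit vector $x$ in the range of $G$. This shows that the projection onto that range has diagonal entries $O(k/N)$. Therefore
$$\|\Delta\|=O(\gamma k/N)=o(\gamma),\qquad\|\Delta\|_F^2=o(\gamma^2k),\qquad\|W\|_F^2=O(\gamma^2k). \tag{A.11}$$

**Step 5: the signal.** We claim that
$$\|\Pi\theta^\circ\|^2\ge(1-o(1))\frac{D^2}vT\rho^2,\qquad\theta^{\circ\top}\Omega\,\theta^\circ\le\frac{D^2}vTN^{-2s}R^2. \tag{A.12}$$

Up to the factor $D\sqrt{n'/v}$, the vector $\Pi\theta^\circ$ consists of the cell averages of a function $h=m^\perp+{}$an affine function. Thus $\|h\|_2\ge\rho$. The Gagliardo–Nirenberg inequality $\|(m^\perp)'\|_2\le C(\rho+\rho^{1-1/s}R^{1/s})$ and $\rho^2\ge c/Q$ give $\|h'\|_2\le CQ^{1/4}\|h\|_2$.

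The rescaled cell $j$ lies in $[(j-2)/N,j/N]$. Consider the step function equal to the $j$th cell average on $[(j-1)/N,j/N]$. It is within $2\|h'\|_2/N=o(\|h\|_2)$ of $h$ in $L^2$. Since $n'N\sim T$, the first bound follows.

For the second, put $\delta=n/T$. An $s$th difference of $f$ with step $\delta$ equals $\delta^s\int m^{(s)}(x+\delta y)B_s(y)\,dy$. Here $B_s$ is the cardinal B-spline, a probability density whose integer translates sum to one. By Jensen's inequality, the squared $s$th differences of the cell averages sum to at most $\delta^{2s-1}R^2$. This proves (A.12).

The matrix $G$ annihilates constants, has norm at most $\gamma$, and dominates $\gamma(\Pi-(N/\pi k)^{2s}\Omega)$. Also $Ek^{-2s}\le F$. Hence (A.7)–(A.9) and (A.12) give
$$\theta^\top G\theta-o(\gamma)\|\theta\|^2\ge\gamma\{(1+3\eta/4)\tau-Ek^{-2s}\}. \tag{A.13}$$

**Step 6: the probability of a miss.** Put $\nu=\lambda/(1-\lambda)$ and $\kappa(x)=-\nu\log(1-x)-\log(1+\nu x)$. From the definition of $W$,
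$$\kappa(W)=\lambda\Psi_\lambda(G),\qquad\nu W(\mathrm{Id}+\nu W)^{-1}=\lambda G .$$
By (A.11), replacing $W$ by $A$ changes the second matrix by $o(\gamma)$ in norm.

Since $\kappa'(0)=0$, we have $|\kappa(x)-\kappa(y)|\le C(|x|+|y|)|x-y|$ on the relevant spectra. By the Hoffman–Wielandt inequality, the ordered spectra of $A$ and $W$ are at Euclidean distance at most $\|\Delta\|_F$. So $\operatorname{tr}\kappa(A)=\operatorname{tr}\kappa(W)+o(\gamma^2k)$.

Apply Proposition 3(ii) to $V(x)=-\nu x^\top Ax/2$, and use (A.6) and (A.10). Apart from $O(p^{-3})$, the probability that this statistic does not reject is at most $6e^{\lambda\Sigma/2}$, where
$$\Sigma=\frac{2(1+1/K)L}{1-\lambda}+(1+o(1))\,k\!\int\!\Psi_\lambda-\theta^\top G\theta+o(\gamma)\|\theta\|^2 .$$
By (1.2), (A.9) and (A.13), for large $K$,
$$\Sigma\le-\frac{2\vartheta L}\lambda+\gamma\{(1+1/K+o(1))F-(1+3\eta/4)\tau\}\le-\frac{2\vartheta L}\lambda-\frac{\eta\gamma\tau}4 .$$
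Finally, $\gamma\tau\ge\gamma F/2\ge L$ and $\lambda\ge1/K$. The bound is therefore at most $6p^{-\vartheta-\eta/(8K)}$. ∎

*Proof of Theorem 2.* By Theorem 1 and Boole's inequality, the probability of any error is at most
$$2p^{-c}+p_2p^{-\vartheta_2-c}+p_3p^{-\vartheta_3-c}\to0 .$$
Given $J<I(P)$, choose $M'\ge M$ with $1/M'\le J<(1-1/M')I_{M'}(P)$. By Proposition 1(i), the last inequality persists on a neighbourhood of $P$. For small $J$ it holds on all of $\mathcal P_M$. Apply (2.1) with $M'$ in place of $M$. ∎

*Proof of Theorem 3.* Write $\vartheta=\vartheta_j$. Constants may now depend on all the fixed quantities.

**Step 1: a neighbouring law.** Mark each integer independently with probability $q$. A *block* runs from one mark to just before the next. Fill different blocks from independent copies of $P$. Then add $\delta\zeta_t$, where the $\zeta_t$ are independent $N(0,1)$ variables. Call the resulting stationary sequence $\varepsilon'$ and its law $P'$.

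Given the marks, the mixing coefficient between times $\le0$ and times $\ge l$ is at most $\alpha_P(l)$. The conditional probability of a past event depends only on marks at times $\le0$. By stationarity of $P$, that of a future event depends only on marks at times $>l$. These two sets of marks are independent, so $\alpha_{P'}\le\alpha_P$.

As $q,\delta\to0$, $P'$ converges weakly to $P$. The marginal condition in $\mathcal P_M$ is open. We can thus fix $\delta>0$ so that $P'$ is in the given neighbourhood for all small $q$.

**Step 2: its information.** Let $y_t=\varepsilon_t+\delta\zeta_t$, with $\varepsilon\sim P$. Put
$$S^{(l)}=\delta^{-1}\mathbb E[\zeta_1+\dots+\zeta_l\mid y_1,\dots,y_l],\qquad i_l=\mathbb E(S^{(l)})^2 .$$
Then $0<i_l\le l/\delta^2$ and $\|S^{(l)}\|_4=O(\sqrt l)$. We claim that
$$\limsup_{l\to\infty}i_l/l\le I(P). \tag{A.14}$$

Choose a smooth compactly supported $\psi$ on $\mathbb R^l$ with $\|\psi(y)-S^{(l)}\|_4\le1$. Gaussian integration by parts gives
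$$\mathbb E\,\partial\psi(y)=\mathbb E[\psi(y)S^{(l)}]=i_l+O(\sqrt l).$$
Let $l'=l+\lceil\sqrt l\rceil$, and split a long sum of the $\psi(y_t,\dots,y_{t+l-1})$ by the residue of $t$ modulo $l'$. Within a residue class, each variance is at most $i_l+O(\sqrt l)$. By (A.1) with $r=4$, the covariances of one term with all the others sum to $o(l)$. Minkowski's inequality then bounds the long-run variance of $\psi(y)$ by $l'(i_l+o(l))$.

Now put $\bar\psi(x)=\mathbb E\psi(x+\delta\zeta)$. Then $\mathbb E\,\partial\bar\psi(\varepsilon)=\mathbb E\,\partial\psi(y)$. Conditioning on $\varepsilon$ shows that $\sigma_P^2(\bar\psi)$ obeys the same variance bound. Proposition 1(ii) gives
$$(i_l+O(\sqrt l))^2\le I(P)\,l'\,(i_l+o(l)),$$
which proves (A.14).

Define $J'=\sum_lq^2(1-q)^{l-1}i_l$. The weights $lq^2(1-q)^{l-1}$ sum to one and move to infinity as $q\to0$. By (A.14), we can fix $q$ so that $0<J'<J$.

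**Step 3: expansion of the likelihood.** Reveal to the classifier the marks and the errors outside $\{1,\dots,T\}$. This can only help it. The likelihood ratio then factorizes over blocks. For a block of length $l$ with values $y$, the density at $y+h$ divided by the density at $y$ is
$$\mathbb E\big[\exp\{-h^\top\zeta/\delta-\|h\|^2/(2\delta^2)\}\mid y\big]. \tag{A.15}$$

If the block starts at $t$, let $S_t$ be its score $S^{(l)}$, and put $H_t=\delta^{-2}\{l-\operatorname{Var}(\sum\zeta\mid y)\}$. At unmarked times put $S_t=H_t=0$. These stationary sequences have the following properties.

- All their moments are finite, and $\mathbb ES_t^2=\mathbb EH_t=J'$.
- The $S_t$ are martingale differences, for the filtration generated by all marks and the blocks started so far.
- The autocovariances of $H_t$ and of $S_t^2$ are summable. Indeed, either variable at time $t$, multiplied by the indicator of a mark in $(t,t+r)$, is independent of $(S_{t+r},H_{t+r})$.

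For a block, let $U=\delta^{-1}\sum(1+|\zeta_t|)$ and $\Gamma=\mathbb E[e^{c_0U}\mid y]$. Block lengths are geometric, so $\mathbb E\Gamma<\infty$ for small $c_0>0$.

Suppose $\|h\|_\infty\le c_0/4$, and expand the logarithm of (A.15) to second order in $h$. The remainder is controlled by a third cumulant under a tilted conditional law. It is at most
$$C\|h\|_\infty^3\,\mathbb E[U^3e^{c_0U/4}\mid y]\;\mathbb E[e^{c_0U/4}\mid y]\le C\|h\|_\infty^3\Gamma .$$
If $h_t=h(t/T)$ with $\|h'\|_\infty\le1$, replacing $h$ by its value at the start of the block changes the first two orders by at most $C\Gamma/T$. The two boundary blocks contribute $O_P(1)$, and the other $\Gamma$'s sum to $O_P(T)$.

Let $\ell(h)$ be the logarithm of the error density at $\varepsilon'+h$ divided by that at $\varepsilon'$. Uniformly in such $h$,
$$\ell(h)=-\sum_th_tS_t-\frac{J'}2\sum_th_t^2-\frac12\sum_th_t^2(H_t-J')+O_P(1)\,(1+T\|h\|_\infty^3). \tag{A.16}$$

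**Step 4: reduction to one series.** Let $\mathsf P_0$ be the law of one series with zero trend. We shall construct a mixture $\mathsf P_1$ over admissible trends of type $\mathcal C_j$, and a law $\mathsf P_*$, such that under $\mathsf P_*$
$$d\mathsf P_*/d\mathsf P_0=o_P(p),\qquad d\mathsf P_*/d\mathsf P_1=o_P(p_j). \tag{A.17}$$
By a change of measure, this implies
$$r_T:=\inf_\phi\{p\,\mathsf P_0(\phi)+p_j\,\mathsf P_1(1-\phi)\}\to\infty,$$
where $\phi$ ranges over all tests.

Draw each series independently from $\mathsf P_1$ with probability $p_j/(2p)$, and otherwise from $\mathsf P_0$. The Bayes rule treats the series separately. So all labels are correct with probability at most $(1-r_T/(2p))^p\to0$. By Chebyshev's inequality, more than $p_j$ series come from $\mathsf P_1$ with probability at most $2/p_j\to0$. Thus (A.17) proves the theorem.

Fix $\eta\in(0,1)$ with $(1-\eta)(J/J')^{4/5}>1$, and put $L'=(1-\eta)L$.

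**Step 5: a single alternative.** Let $\varphi(x)=\sqrt{12}(x-1/2)$ if $j=2$, and $\varphi(x)=\sqrt2\cos2\pi x$ if $j=3$. Give $\mathsf P_*$ the trend $h=(2L'/(TJ'))^{1/2}\varphi$. Give $\mathsf P_1$ the trend $(1+\sqrt\vartheta)h$.

For fixed multiples of $h$, the last two terms of (A.16) are $o_P(L)$, and $\sum h_tS_t=O_P(\sqrt L)$. So the logarithms of the ratios in (A.17) are $L'+o_P(L)$ and $\vartheta L'+o_P(L)$. When $\vartheta=0$, the second ratio is exactly one. This gives (A.17).

For large $T$ the trend of $\mathsf P_1$ obeys (A2). It is $J$-separated if $j=2$. By Proposition 2(ii), it is also $J$-separated if $j=3$ and $T\le e_0L^{2s+1}$, for a small constant $e_0>0$.

**Step 6: random alternatives.** It remains to treat $j=3$ with $T>e_0L^{2s+1}$. Put $E'=(1-\eta)TJ'R^2\pi^{-2s}$ and take the minimizer of Lemma 2 for $(E',L')$. Then $k\to\infty$, $L\asymp\gamma^2k$ and $T\asymp\gamma k^{2s+1}$. For integers $1\le l<k$, a subscript $l$ denotes the value at $z=l/k$.

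Let $\varphi_{2i-1}=\sqrt2\sin2\pi ix$ and $\varphi_{2i}=\sqrt2\cos2\pi ix$. Those with index below $k$ are orthonormal both on $[0,1]$ and on the grid. Define
$$m_\theta=(TJ')^{-1/2}\sum_{l<k}\theta_l\varphi_l,\qquad\xi_l=(TJ')^{-1/2}\sum_t\varphi_l(t/T)S_t .$$
Let $\Theta_0=\{\theta:\|\theta\|^2\le2\sum u_l\}$. Let $\Theta$ be the set of $\theta\in\Theta_0$ for which $m_\theta$ is nonlinear, $J$-separated and has $\|m_\theta^{(s)}\|_2\le R$.

*The mixtures.* Let $\mathsf P_1$ use the prior $\varpi=\bigotimes N(0,u_l)$ conditioned on $\Theta$. If $\vartheta>0$, let $\mathsf P_*$ use $\varpi^*=\bigotimes N(0,u^*_l)$ conditioned on $\Theta_0$. Since $u_l^*\le u_l$, Chebyshev's inequality gives $\varpi^*(\Theta_0)\to1$. If $\vartheta=0$, then $u^*=u$, and we take $\mathsf P_*=\mathsf P_1$.

*A criterion for membership of $\Theta$.* Suppose a random vector $\theta$ has centred uncorrelated coordinates with variances $u_l$. Suppose also that, for bounded non-random weights $c_l$,
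$$\sum_lc_l(\theta_l^2-u_l)=O_P(\gamma\sqrt k). \tag{A.18}$$
Then $\Pr(\theta\in\Theta)\to1$. To see this, note that (A.3) gives
$$\|\theta\|^2=(1+o_P(1))\,\tau(E',L'),\qquad\|m_\theta^{(s)}\|_2^2=(1-\eta+o_P(1))R^2 .$$
The projection of $\sum\theta_l\varphi_l$ on the affine functions has mean squared norm at most $\max u_l=o(\gamma k)$. Separation then follows from Proposition 2(i) and the choice of $\eta$. In particular, $\varpi(\Theta)\to1$.

*The likelihood.* If $\theta\in2\Theta_0$, then $h=m_\theta$ satisfies
$$\sum_th_t^2=O(\gamma k),\qquad\|h\|_\infty=O(k^{1/2-s}),\qquad\|h'\|_\infty=O(k^{3/2-s}).$$
Thus the trends indexed by $\Theta$ obey (A2). Since $s\ge2$, also $T\|h\|_\infty^3=O(\gamma k^{5/2-s})=O(\sqrt L)$.

The vectors $(h_t^2)$ lie in a fixed space of dimension $O(k)$. The projection of $(H_t-J')$ on this space has norm $O_P(\sqrt k)$. Hence the third term of (A.16) is $O_P(k^{3/2-s})$, uniformly in $h$.

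Under $\mathsf P_*$ the data are $m_{\theta^*}+\varepsilon'$. The conditioning event has probability tending to one, so we may take $\theta^*\sim\varpi^*$. Put $X=\theta^*+\xi$. By (A.16), uniformly in $\theta\in\Theta_0$, the log-likelihood ratio of $m_\theta$ to the zero trend is
$$\theta^\top X-\|\theta\|^2/2+o_P(L). \tag{A.19}$$

The $X_l$ are centred and uncorrelated, with variances $1+u_l^*$. For bounded weights,
$$\sum_lc_l(X_l^2-1-u_l^*)=O_P(\sqrt k). \tag{A.20}$$
The terms involving $\theta^*$ are handled by a variance calculation. The remaining term is $\sum c_l\xi_l^2=\sum_{t,t'}b_{tt'}S_tS_{t'}$, with $\sum b_{tt'}^2=O(k)$. Its diagonal part has variance $O(k)$, because the autocovariances of $S_t^2$ are summable. Its off-diagonal part is a martingale sum. That sum has variance $O(k)$ by Burkholder's inequality,
$$\Big\|\sum_{t'<t}b_{tt'}S_{t'}\Big\|_4^2\le C\sum_{t'}b_{tt'}^2\|S_{t'}\|_4^2 .$$

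*The first ratio.* Integrate (A.19) against $\varpi^*$. By (A.20) and (A.3),
$$\log\frac{d\mathsf P_*}{d\mathsf P_0}\le\frac12\sum_l\Big\{\frac{u_l^*X_l^2}{1+u_l^*}-\log(1+u_l^*)\Big\}+o_P(L)=\frac12\sum_l\Lambda_{0,l}+o_P(L)=L'+o_P(L). \tag{A.21}$$
The Riemann sums here and below have error $O(1)$, since $1-\gamma$ is bounded below. This proves (A.17) when $\vartheta=0$.

*The second ratio.* Let $\vartheta>0$ and put $v_l=g_l/(1-\lambda g_l)$. Then $v_l/u_l=1-g_l$ and $1/v_l-1-1/u_l=-\lambda g_l$. Completing the square gives
$$\int_\Theta e^{\theta^\top X-\|\theta\|^2/2}\,d\varpi=\prod_l(1-g_l)^{1/2}e^{v_lX_l^2/2}\cdot\mathbb E\Big[1_\Theta(\tilde\theta)\,e^{-\frac\lambda2\sum g_l\tilde\theta_l^2}\,\Big|\,X\Big].$$
Here $\tilde\theta_l=v_lX_l+\sqrt{v_l}\,\tilde\zeta_l$, with new independent standard normal variables $\tilde\zeta_l$.

The $\tilde\theta_l$ are centred and uncorrelated, with variances $v_l^2(1+u_l^*)+v_l=u_l$. By (A.20) they satisfy (A.18). So, with probability tending to one, $\tilde\theta\in\Theta$ and $\sum g_l\tilde\theta_l^2\le\sum g_lu_l+L^{3/4}$. The conditional probability of this event given $X$ therefore exceeds $1/2$ with probability tending to one. Using (A.19) and (A.20) again,
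$$\log\frac{d\mathsf P_1}{d\mathsf P_0}\ge\frac12\sum_l\Big\{\log(1-g_l)+\frac{g_l}{1-g_l}-\lambda g_lu_l\Big\}-o_P(L).$$
Subtract this from (A.21) and use (A.3):
$$\log\frac{d\mathsf P_*}{d\mathsf P_1}\le\frac12\sum_l\Lambda_{1,l}+o_P(L)=\vartheta L'+o_P(L).$$
Since $\log p_j=(\vartheta+o(1))L$, this proves (A.17). ∎
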